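# The cutoff rate region of random tree codes for lossless streaming source coding with two encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two dependent finite-alphabet memoryless sources are compressed by separate streaming encoders, each using a tree code with independent random labels. Computation is measured by the number of nodes in an incorrect subtree whose codewords the decoder looks up. For rates inside the Slepian–Wolf region and below the logarithms of the alphabet sizes, a single-letter threshold $\gamma^*$ is found. Any moment of computation of order below $\gamma^*$ can be kept bounded while the error probability decays exponentially with delay. No reliable decoder, sequential or not, keeps a moment of order above $\gamma^*$ bounded.

Under an additional single-letter condition, the achievability result also holds for total running time. For one family of sources, this gives finite mean running time at a sum rate that is smaller, by an arbitrarily large factor, than joint or successive stack decoding requires. For the doubly symmetric binary source, in contrast, the sum rate needed for finite mean computation is the joint Rényi entropy of order $1/2$.

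## I. Introduction

This paper concerns the effort needed to decode two dependent sources that are encoded separately as they arrive. Slepian and Wolf [1] showed that $U$ and $V$ can be recovered if $R_1>H(U|V)$, $R_2>H(V|U)$ and $R_1+R_2>H(U,V)$. Chang, Draper and Sahai [2] showed that random tree codes reach these rates with an error probability that falls exponentially in the delay, when decoding effort is unrestricted.

Palaiyanur and Sahai [3] studied that effort when $V$ is given to the decoder. Extending work of Koshelev [4], they showed that a stack decoder has a bounded $\gamma$th moment of computation, for $\gamma\le1$, if the rate exceeds the conditional Rényi entropy $H_{1/(1+\gamma)}(U|V)$. They left the converse open. They also proposed adding a second tree code for $V$, and reported that in simulations the resulting computation appeared prohibitive unless the rates were high. We determine how much of this cost is unavoidable.

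There is a natural guess. A stack decoder on the product of the two trees is a sequential decoder for the single source $(U,V)$. By the converse of Arıkan and Merhav [5], it needs $R_1+R_2\ge H_{1/(1+\gamma)}(U,V)$. This suggests the Slepian–Wolf region with Rényi entropies in place of Shannon entropies. Bracher, Lapidoth and Pfister [6] proved that this region is the answer to the corresponding block guessing problem. Arıkan [7], [8] obtained a region of the same shape for sequential decoding on multiple-access channels.

The guess is too pessimistic. A decoder that is stuck in one tree can advance in the other and return with better side information. It is defeated only if both searches are stuck together, or if one stays stuck after the other source is known. Finding the most likely such event gives the exact threshold, for all positive moments and against all decoders. The converse also covers the side-information problem of [3], for independent labels and a noiseless link. Table I places these results among earlier ones.

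| | One source | Decoder side information | Two encoders |
|---|---|---|---|
| Error decay with delay | [2] | [2], [3] | [2] |
| Computation, achievability | [4] | [3] | Theorems 1 and 3 |
| Computation, converse | [5] | Theorem 2 | Theorem 2 |

*Table I. Related results. Theorems 1–3 concern tree codes with independent labels.*

Several ideas used here come from channel coding. Letting easy streams rescue difficult ones is the principle of the hybrid decoders of Falconer [9] and of Jelinek and Cocke [10]. Massey [11] showed that splitting a channel can improve its cutoff rate; see also [12]. Our metric follows Massey's Bayesian reading of the Fano metric [13], with a mixture over types as the prior. The converse builds on the burst argument of Jacobs and Berlekamp [14] and on Arıkan's reduction to guessing [8]. Here the guesser wins by finding either one of two sequences.

Section II defines the problem and the decoder. Section III states the theorems and outlines their proofs, and Section IV evaluates them in examples. Open questions are collected in the conclusion, and the proofs are in the appendix.

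## II. Sequential data compression with two encoders

### A. Problem definition

The pairs $(U_i,V_i)$ are IID with law $Q$ on a finite set $\mathcal U\times\mathcal V$. Every letter has positive marginal probability. Logarithms are to base 2. We assume throughout that

$$
H(U|V)<R_1<\log|\mathcal U|,\qquad H(V|U)<R_2<\log|\mathcal V|,\qquad R_1+R_2>H(U,V).\tag{1}
$$

The nodes of tree 1 are the finite strings over $\mathcal U$, and those of tree 2 are the finite strings over $\mathcal V$. In tree $j$, a branch into depth $n$ is labelled with $\lfloor nR_j\rfloor-\lfloor(n-1)R_j\rfloor$ bits. All label bits are fair coin tosses, independent of each other and of the source. The codeword of a node is the sequence of labels leading to it. Each encoder sends the labels along its true path.

A decoder receives both bit streams causally and may be randomized. It learns about the trees only through *look-ups*: it names any node of either tree and is told its codeword. This is the codeword oracle of [3]. Probabilities and expectations include the randomness of the trees.

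**Definition 1.** $P_e(d)$ is the supremum over $n$ of the probability that the estimate of $(U_1^n,V_1^n)$ held at time $n+d$ is wrong. A decoder is *reliable* if $P_e(d)\to0$.

**Definition 2.** The $i$th incorrect subtree of either tree consists of the nodes whose first disagreement with the true sequence is at position $i$. The *random variable of computation* $N_i$ is the number of distinct nodes ever looked up in the two $i$th incorrect subtrees.

Only look-ups contribute to $N_i$. We also consider $C_n$, the total number of operations at time $n$, when each look-up, arithmetic operation and memory access costs one unit.

### B. A decoder that searches both trees

The decoder has parameters $k$, $\epsilon$ and $\delta$. It groups symbols into blocks of length $k$. In its description and analysis, depths and times are counted in blocks.

*Metric.* Let $\pi$ be the average of the IID laws $P^{\otimes k}$ over all joint types $P$ of length $k$. Put $r_j=\lfloor kR_j\rfloor$. For blocks $\mathbf u,\mathbf v$, use $\pi$ and its marginals to define

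$$
\xi_1=-\log\pi(\mathbf u)-g_1,\qquad \xi_2=-\log\pi(\mathbf v)-g_2,\qquad \xi_{12}=-\log\pi(\mathbf u,\mathbf v)-g_1-g_2,
$$

$$
\xi_{1|2}=\xi_{12}-\xi_2,\qquad \xi_{2|1}=\xi_{12}-\xi_1,\qquad \zeta=\max\{\xi_{12},\xi_{1|2},\xi_{2|1}\}.
$$

The bias $g_j$ is $r_j-1$ or $r_j-2$, chosen so that $\mathbb E\xi_j\ne0$ for a true block.

A *pair* $x$ of depth $(s,t)$ consists of a node of depth $s$ in tree 1 and a node of depth $t$ in tree 2. It is *consistent* if both codewords agree with the received bits. Write $y\preceq x$ if each member of $y$ is a prefix of the corresponding member of $x$. Let $\pi(x)$ be the probability of these two prefixes when blocks are IID with law $\pi$. The metric, which is small for plausible pairs, is

$$
\Psi(x)=-\log\pi(x)-g_1s-g_2t=\sum_{i\le\min(s,t)}\xi_{12}(i)+\sum_{t<i\le s}\xi_1(i)+\sum_{s<i\le t}\xi_2(i).\tag{2}
$$

An *anchor* is a pair of depth $(\sigma,\sigma)$ such that $\sum_{b<i\le\sigma}\zeta(i)\le0$ for every $0\le b\le\sigma$. The decoder's estimate is always a consistent anchor, padded arbitrarily. Initially it is the empty pair.

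*Search.* At time $n$, suppose the current anchor has depth $\sigma$. Set

$$
\ell=n-\sigma,\qquad m=\epsilon\ell,\qquad a=\max(0,n-2\ell).
$$

Thus the allowance $m$ grows with the lag $\ell$. The *base* is the prefix of depth $(a,a)$ of the current anchor. Only pairs that extend the base and have both depths at most $n$ are considered. Such a pair $x$ is *light* if $\Psi(x)\le\Psi(y)+m$ whenever $\text{base}\preceq y\preceq x$.

Starting from a list containing only the base, apply these rules until nothing new is listed.

1. For a light listed pair, look up the one-block extensions of its members. List every consistent pair obtained by extending one member or both.
2. List every pair lying between the base and a listed pair.
3. If $(u,v)$ and $(u',v')$ are listed, list $(u,v')$.

The search is abandoned if Rule 1 would be applied to more than $2^{(1+\delta)m}$ distinct pairs. Otherwise, if the list contains an anchor deeper than the current one, a deepest listed anchor becomes the estimate.

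Rule 3 needs no look-ups, but it can square the size of the list. We omit it when counting all operations.

## III. Main results

### A. Functions of interest

Let $P$ range over the joint laws supported within the support of $Q$, and write $D(P)=D(P\|Q)$. Define the entropy excesses

$$
\Delta_1=H_P(U)-R_1,\qquad \Delta_2=H_P(V)-R_2,\qquad \Delta_{12}=H_P(U,V)-R_1-R_2,
$$

$$
\Delta_{1|2}=H_P(U|V)-R_1,\qquad \Delta_{2|1}=H_P(V|U)-R_2 .
$$

For each of these five subscripts $S$, put

$$
\gamma_S=\inf\{D(P)/\Delta_S(P):\Delta_S(P)>0\},\qquad \inf\emptyset=\infty.
$$

These are the familiar one-tree thresholds. Indeed, the standard identity

$$
\max_P\,[\rho H_P(U|V)-D(P)]=\log\sum_v\Big(\sum_uQ(u,v)^{\frac1{1+\rho}}\Big)^{1+\rho}=:\rho H_{\frac1{1+\rho}}(U|V)
$$

shows that, for $\rho>0$, we have $\rho\le\gamma_{1|2}$ exactly when $R_1\ge H_{1/(1+\rho)}(U|V)$. The other four subscripts are analogous. By (1), $\gamma_1$ and $\gamma_2$ are finite, and $\gamma_{12}$, $\gamma_{1|2}$ and $\gamma_{2|1}$ are positive.

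Two trees call for a Gallager function with three arguments. For nonnegative triples $\alpha=(\alpha_1,\alpha_2,\alpha_{12})$, let

$$
\Lambda(\alpha)=\max_P\,[\alpha_1\Delta_1+\alpha_2\Delta_2+\alpha_{12}\Delta_{12}-D(P)].
$$

This function is convex and vanishes at the origin. For $j=1,2$, define

$$
\Gamma_j=\sup\{\alpha_1+\alpha_2+\alpha_{12}:\ \Lambda(\alpha)\le0,\ \alpha_j\le\gamma_j\},\tag{3}
$$

and put

$$
\boxed{\ \gamma^*=\min\{\gamma_{1|2},\ \gamma_{2|1},\ \Gamma_1,\ \Gamma_2\}.\ }\tag{4}
$$

Define $\hat\gamma$ in the same way, with one further requirement in (3):

$$
\Lambda(\alpha_1,\alpha_2,0)<0\quad\text{or}\quad\alpha_1=\alpha_2=0.\tag{5}
$$

Triples with a single nonzero entry show that

$$
\gamma^*\ge\hat\gamma\ge\min\{\gamma_{1|2},\gamma_{2|1},\max(\gamma_1,\gamma_2,\gamma_{12})\}>0.\tag{6}
$$

The strict inequality needed for (5) is supplied by (8) in the appendix.

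### B. Random variable of computation

All three theorems refer to the codes of Section II-A, at rates satisfying (1).

**Theorem 1 (Achievability).** If $0<\gamma<\gamma^*$, the parameters of the decoder of Section II-B can be chosen so that

$$
\sup_i\mathbb E[N_i^\gamma]<\infty\qquad\text{and}\qquad P_e(d)\le K2^{-cd}
$$

for some $K<\infty$ and $c>0$.

**Theorem 2 (Converse for arbitrary decoders).** If $\gamma>\gamma^*$, every reliable decoder has $\sup_i\mathbb E[N_i^\gamma]=\infty$. If $\gamma>\gamma_{1|2}$, this holds even when the decoder is given the whole sequence $V$ and only look-ups in tree 1 are counted.

The two theorems determine the cutoff rate region for every moment, apart from the case $\gamma=\gamma^*$.

### C. Running time

**Theorem 3 (All operations counted).** If $0<\gamma<\hat\gamma$, the parameters of the decoder without Rule 3 can be chosen so that the conclusions of Theorem 1 hold and $\sup_n\mathbb E[C_n^\gamma]<\infty$.

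### D. Proof outline

An allowance of $m$ costs about $2^m$ look-ups. With Rule 3, the depths of the true pairs found by the search fill a rectangle. If both searches stall, the metric on the two outer sides of this rectangle exceeds its minimum over the rectangle by more than $m$.

Suppose the minimum is at the origin and the far corner is $(s,t)$, with $s\le t$. Then the metric exceeds $m$ at $(s,0)$, at $(0,t)$ and at $(s,s)$. These three events obstruct decoding $U$ alone, $V$ alone and the two together. Weighting them by $\alpha_1$, $\alpha_2$ and $\alpha_{12}$ gives a Chernoff bound. Up to time $s$ the bound needs $\Lambda(\alpha)\le0$, and from $s$ to $t$ it needs $\alpha_2\le\gamma_2$. This is the origin of $\Gamma_2$.

For the converse, convex duality supplies a source burst with two phases that raises both outer sides. Until a decoder looks up a node beginning with $U_1^s$ or $V_1^t$, all later bits look like independent noise. A collision estimate shows that about $2^m$ guesses are needed to find either sequence.

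## IV. Examples

### A. Additive dependence

Let $U$ be uniform on an abelian group of order $A$, and let $V=U+Z$ with $Z$ independent of $U$. The source function and random coding exponent of [3] are then

$$
E_s(\rho)=(1+\rho)\log\sum_zQ_Z(z)^{\frac1{1+\rho}},\qquad E_r(R)=\max_{0\le\rho\le1}[\rho R-E_s(\rho)].
$$

Both marginals are uniform, so $\gamma_1=\gamma_2=0$. For a given law of $Z$, making $U$ uniform and independent of $Z$ maximizes each entropy in $\Lambda$ and minimizes $D$. Hence

$$
\Lambda(\alpha_1,0,\rho)=(\alpha_1+\rho)(\log A-R_1)-\rho R_2+E_s(\rho).
$$

By (3) and (4), bounded mean computation is possible if

$$
R_1,R_2>E_s(1),\qquad R_1+E_r(R_2)>\log A,\qquad R_2+E_r(R_1)>\log A.\tag{7}
$$

It is impossible if any of these inequalities is strictly reversed. The random coding exponent therefore describes the boundary of the cutoff region.

**Example 1 (Binary source).** Let $A=2$ and $\Pr(Z=1)=p\in(0,1/2)$. Put $\kappa=E_s(1)$. If $R_1+R_2>1+\kappa=H_{1/2}(U,V)$, then both rates exceed $\kappa$, and (6) and Theorem 3 give bounded mean running time.

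No decoder does better. Let $q=\sqrt p/(\sqrt p+\sqrt{1-p})$ and $z=1-2q$. Then $\kappa=1-\log(1+z^2)$ and $E_s'(1)=h(q)$, where $h$ is binary entropy. Pinsker's inequality gives

$$
1-h(q)\ge\tfrac12z^2\log e\ge\tfrac12\log(1+z^2).
$$

Thus $h(q)\le(1+\kappa)/2$, and $E_r(R)=R-\kappa$ for $R\ge(1+\kappa)/2$. If $R_1\le R_2$ and $R_1+R_2<1+\kappa$, it follows that

$$
R_1+E_r(R_2)\le R_1+\max\{R_2,(1+\kappa)/2\}-\kappa<1,
$$

which reverses (7). For $p=0.1$, the value simulated in [3], the cutoff sum rate is about $1.678$, while $H(U,V)\approx1.469$.

**Example 2 (Large alphabet).** Let $Z$ be nonzero with probability $A^{-1/2}$, and uniform on the nonzero elements in that case. Uniformly for $0\le\rho\le1$,

$$
E_s(\rho)=\max(\rho-\tfrac12,0)\log A+O(1).
$$

Hence $E_r(R)=R/2+O(1)$ for $0<R<\log A$. At equal rates, (7) gives the threshold $\frac23\log A+O(1)$ per encoder. The Rényi sum-rate condition would require $\frac34\log A+O(1)$. In this example the gain is established for look-ups only.

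### B. Sources that locate each other's rare symbols

**Example 3.** Fix $\theta>0$, let $M$ be large, and put $p=\theta/M$. The pair $(U,V)$ equals $(0,0)$ with probability $1-2p$. Each of the pairs $(i,*)$ and $(*,i)$, for $1\le i\le M$, has probability $p/M$. Then

$$
H_{1/2}(U|V)=H_{1/2}(V|U)=\kappa_M:=\log(1+\theta-p).
$$

Let $W\in\{0,1,2\}$ indicate which of the three kinds of pair occurs. For every $P$,

$$
H_P(U)+H_P(V)\le2H_P(W)+P(W\ne0)\log M,\qquad D(P)\ge D(P_W\|Q_W).
$$

Maximizing over $P_W$ gives

$$
\tfrac23[H_P(U)+H_P(V)]-D(P)\le\tfrac73\log\big(1+2(\theta M^{-1/3})^{3/7}\big).
$$

For large $M$ the right side is below $\frac23\kappa_M$. Suppose then that $\kappa_M<R_1,R_2<\log(M+2)$. We obtain $\Lambda(\frac23,\frac23,0)<0$, and $\frac23\Delta_j(P)<D(P)$ for every $P$ and $j=1,2$. Taking $P=Q$ verifies (1). The triple $(\frac23,\frac23,0)$ satisfies (3) for both $j$, as well as (5), so $\hat\gamma>1$.

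Both encoders can therefore operate just above their side-information cutoff rates at the same time, with bounded mean running time. By Theorem 2, neither can go lower. As $M\to\infty$, the sum rates compare as follows.

| Decoder | Sum rate needed for a bounded mean |
|---|---|
| Stack decoder on the product tree | at least $H_{1/2}(U,V)\to2\log(1+2\sqrt\theta)$ |
| Stack decoding of one source, then the other | at least $H_{1/2}(U)\to2\log(1+\sqrt\theta)$ |
| Section II-B (optimal) | $2\kappa_M\to2\log(1+\theta)$ |

The first two rows follow from [5]. The ratio of either limit to the last one grows like $\theta^{-1/2}$ as $\theta\to0$.

## V. Conclusion

For two tree codes with independent labels, (4) is the exact threshold for the moments of the number of look-ups. The Rényi sum rate is the limit on mean computation for the doubly symmetric binary source. For other sources it can exceed the true limit by an arbitrarily large factor.

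Three questions remain. When $\hat\gamma<\gamma^*$, the threshold for total running time is undetermined. Closing that gap appears to require a fast way to find correlated pairs in two large lists. Our error exponent is positive but has not been optimized. Finally, the converse uses the independence of the labels, so it does not apply to the convolutional implementation also discussed in [3].

## VI. Appendix – Proofs

Sections A–D prove Theorems 1 and 3 together, and Section E proves Theorem 2. The symbols $K$ and $c$ denote positive constants, and $\operatorname{poly}$ denotes a polynomial. They may change from line to line but never depend on time.

### A. Choice of parameters

We first show that

$$
\max_P[\rho\Delta_S(P)-D(P)]<0\qquad\text{whenever }0<\rho<\gamma_S.\tag{8}
$$

For $P\ne Q$ the bracket is negative by the definition of $\gamma_S$. By compactness, it remains to check that $\Delta_S(Q)<0$. This is part of (1) unless $S$ is $1$ or $2$. In those cases, (1) supplies a law $P$ with $\Delta_S(P)>0$. If $\Delta_S(Q)\ge0$, concavity shows that $(1-\eta)Q+\eta P$ has excess at least $\eta\Delta_S(P)$. Its divergence is $O(\eta^2)$, which forces $\gamma_S=0$. This proves (8).

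Fix $\bar\gamma$ strictly between $\gamma$ and $\gamma^*$, or between $\gamma$ and $\hat\gamma$ for Theorem 3. Choose $\delta>0$ with $(1+\delta)^2\gamma<\bar\gamma$.

For each $j$, take a triple allowed in (3), and in (5) for Theorem 3, whose sum exceeds $\bar\gamma$. Mix it, with small weight, with $(0,0,\rho)$ for some $0<\rho<\gamma_{12}$. Then scale it down to have sum $\bar\gamma$. By convexity and (8), the new triple has $\Lambda(\alpha)<0$, and either $\alpha_j=0$ or $\alpha_j<\gamma_j$. Condition (5) is preserved. Call this *triple $j$*.

If a pair of blocks has joint type $P$, then $\pi(\mathbf u,\mathbf v)$ lies between $2^{-kH_P(U,V)}/\operatorname{poly}(k)$ and $2^{-kH_P(U,V)}$. The corresponding bounds hold for both marginals. Hence $\xi_S=k\Delta_S(P)+O(\log k)$ uniformly. A true pair of blocks has type $P$ with probability at most $2^{-kD(P)}$. For fixed coefficients $\beta_S$, therefore,

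$$
\log\mathbb E\,2^{\sum_S\beta_S\xi_S}\le k\max_P\Big[\sum_S\beta_S\Delta_S(P)-D(P)\Big]+O(\log k).
$$

Fix $k$ so large that $\mathbb E\,2^Y\le1$ for each of the following variables $Y$:

- **(a)** $\rho\xi_{1|2}$ and $\rho\xi_{2|1}$ for $0\le\rho\le\bar\gamma$. By Jensen's inequality it suffices to arrange this for $\rho=\bar\gamma$.
- **(b)** $\alpha_1\xi_1+\alpha_2\xi_2+\alpha_{12}\xi_{12}$ and $\alpha_j\xi_j$, where $\alpha$ is triple $j$.
- **(c)** For Theorem 3 only, $\alpha_1\xi_1+\alpha_2\xi_2$ for both triples.

By (1) and the law of large numbers, we may also require $\mathbb E\zeta<0$. The parameter $\epsilon$ is chosen in Section C.

### B. Counting false pairs

**Lemma 1.**

(i) The probability that some consistent anchor of a given depth $\sigma$ has an error in its first $\sigma-l$ blocks is at most $K2^{-l}$.

(ii) Fix $n$ and $\ell$, and take the true pair of depth $(a,a)$ as base. The number $X$ of light consistent pairs satisfies $\mathbb EX^q\le\big(Kq^2(2\ell+1)^42^m\big)^q$ for every integer $q\ge1$.

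*Proof.* Fix a pair $y$ of depth $(s',t')$. The values $\pi(x)$ of its extensions to depth $(s,t)$ sum to $\pi(y)$. By (2), the number of those extensions with $\Psi(x)\le\Psi(y)+m$ is at most

$$
2^{m+g_1(s-s')+g_2(t-t')}.
$$

Condition on the source and on the labels along some *reference paths*, which include the two true paths. Suppose each member of $y$ is the longest block prefix of the corresponding member of $x$ that lies on a reference path. After one further block, all labels of that member are independent of the conditioning. So $x$ is consistent with probability at most $2^{-r_1(s-s'-1)-r_2(t-t'-1)}$. Since $g_j\le r_j-1$, the expected number of consistent pairs $x$ of this kind is at most

$$
K2^{m-(s-s')-(t-t')}.\tag{9}
$$

For (i), use only the true paths as references. If $x$ is an anchor and $y\preceq x$, then

$$
\Psi(x)-\Psi(y)\le\sum_{\min(s',t')<i\le\sigma}\zeta(i)\le0.
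$$

Apply (9) with $m=0$ and $s=t=\sigma$, and sum over $\min(s',t')<\sigma-l$.

For (ii), expand $X^q$ as a sum over $q$-tuples of light pairs. Condition on the consistency of the first $q-1$ pairs and add their members to the references. For the last pair there are at most $q^2(2\ell+1)^4$ choices of $y$ and $(s,t)$. Each such $y$ extends the base, so lightness allows (9) to be used. Induction on $q$ completes the proof. ∎

### C. Failure events

Fix $1\le\ell\le n$. Starting from the true pair of depth $(a,a)$, apply the decoder's rules to true pairs only, with no limit on their use. Let $T\subseteq[a,n]^2$ be the set of depths obtained, and let $\tau$ be the largest integer with $(\tau,\tau)\in T$.

Let $F(n,\ell)$ be the union of four events:

1. Some consistent anchor of depth $n-\ell$ has an error in its first $a$ blocks.
2. $X>2^{(1+\delta)m}$.
3. No true pair with common depth in $[n-\ell/2,\,n-\ell/4]$ is an anchor.
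4. $\tau<n-\ell/4$.

These events depend only on the source and the trees, and not on the decoder's state. Suppose the search at time $n$ starts with lag $\ell$ and $F(n,\ell)$ does not occur. Then its base is true, it is not abandoned, and it lists a true anchor of depth at least $n-\ell/2$. The lag is therefore at least halved.

**Lemma 2.** For sufficiently small $\epsilon>0$, we have $\Pr(F(n,\ell))\le\operatorname{poly}(\ell)\,2^{-\bar\gamma\epsilon\ell}$.

*Proof.* We may assume $\ell\ge8$. Event 1 has probability at most $K2^{-\ell}$ by Lemma 1(i). Event 2 has probability at most $\operatorname{poly}(\ell)2^{-\bar\gamma m}$, by Lemma 1(ii) and Markov's inequality with a fixed $q\ge\bar\gamma/\delta$.

For event 3, put $b=\lfloor n-\ell/4\rfloor$. A minimizer $b'$ of the partial sums of the true $\zeta$ on $[0,b]$ is the depth of an anchor. Event 3 thus implies $b'<n-\ell/2$ and $\sum_{b'<i\le b}\zeta(i)\ge0$. The terms are bounded and have negative mean. Hoeffding's inequality, summed over $b'$, gives the bound $K2^{-c\ell}$.

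Now assume event 4, and write $\Psi(s,t)$ for the metric of the true pair. By Rule 2, $T$ is closed downward in $[a,n]^2$. In particular, each of its points has a coordinate at most $\tau$.

Let $o=(o_1,o_2)$ minimize $\Psi$ on $T$. Let $s$ and $t$ be the largest integers with $(s,o_2)\in T$ and $(o_1,t)\in T$. Every point of $T$ with metric at most $\Psi(o)+m$ is light and is extended by Rule 1. Consequently,

$$
\begin{aligned}
\Psi(\tau,\tau)-\Psi(o)&>m,\\
\Psi(s,o_2)-\Psi(o)&>m\quad\text{if }s<n,\\
\Psi(o_1,t)-\Psi(o)&>m\quad\text{if }t<n.
\end{aligned}\tag{10}
$$

There are $\operatorname{poly}(\ell)$ choices of $(o,\tau,s,t)$. For each fixed choice we bound the probability of an inequality that it implies.

*Case 1: a coordinate of $o$ exceeds $\tau$.* By symmetry, let $o_2>\tau$. Then $s\le\tau$, and (10) gives $\sum_{o_1<i\le s}\xi_{1|2}(i)>m$. By (a) and Markov's inequality, this has probability at most $2^{-\bar\gamma m}$.

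*Case 2: $o_1,o_2\le\tau$ and $s,t<n$.* Downward closure gives $s,t\ge\tau$. By symmetry, let $s\le t$, and use triple 2. Weight the three inequalities in (10) by $\alpha_{12}$, $\alpha_1$ and $\alpha_2$ respectively, and add them. By (2), the result says that a sum of independent terms exceeds $\bar\gamma m$. The terms are:

| Blocks | Term |
|---|---|
| $(o_1,o_2]$, if $o_1<o_2$ | $(\alpha_1+\alpha_{12})\xi_{1\mid2}$ |
| $(o_2,o_1]$, if $o_2<o_1$ | $(\alpha_2+\alpha_{12})\xi_{2\mid1}$ |
| $(\max(o_1,o_2),\tau]$ | $\alpha_1\xi_1+\alpha_2\xi_2+\alpha_{12}\xi_{12}$ |
| $(\tau,s]$ | $\alpha_1\xi_1+\alpha_2\xi_2$ |
| $(s,t]$ | $\alpha_2\xi_2$ |

With Rule 3, $T$ is the rectangle $[a,s]\times[a,t]$, so $\tau=s$ and the fourth range is empty. Without Rule 3, that range is covered by (c). All other terms are covered by (a) and (b). The probability is again at most $2^{-\bar\gamma m}$.

*Case 3: $o_1,o_2\le\tau$, and $s$ or $t$ equals $n$.* By symmetry, let $t=n$. Recall that $\mathbb E\xi_2\ne0$.

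Suppose $\mathbb E\xi_2<0$. Minimality of $o$ gives $\Psi(o_1,n)-\Psi(o)\ge0$. This difference is a sum of more than $\ell/4$ independent bounded terms, each of the form $\xi_2$ or $\xi_{2|1}$. Both have negative mean, so the probability is at most $2^{-c\ell}$.

Suppose $\mathbb E\xi_2>0$. Only Rule 1 can first produce the second coordinate $n$, so $T$ contains a light point $(s',n-1)$. Since $n-1>\tau$, we have $s'\le\tau$. Comparing this point with $(s',\tau)$ gives

$$
\sum_{\tau<i\le n-1}\xi_2(i)\le\epsilon\ell.
$$

The sum has at least $\ell/8$ terms. If $\epsilon\le\mathbb E\xi_2/16$, Hoeffding's inequality bounds the probability by $2^{-c\ell}$.

None of the constants $c$ above depends on $\epsilon$. It therefore suffices to take $\epsilon\le\min_j|\mathbb E\xi_j|/16$, and so small that $\bar\gamma\epsilon$ is below 1 and below each of those constants. ∎

### D. Probability of error and computation – achievability

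*The lag.* Let $\lambda_n$ be the lag after the search at time $n$, with $\lambda_0=0$. That search starts with lag $\ell_n=\lambda_{n-1}+1$. Always $\lambda_n\le\ell_n$, and $\lambda_n\le\ell_n/2$ outside $F(n,\ell_n)$. Hence

$$
\Pr(\lambda_n\ge l)\le\sum_{\ell=l}^{n}\Pr(F(n,\ell))+\Pr(\lambda_{n-1}\ge2l-1).
$$

For $l\ge2$ we have $2l-1\ge l+1$. Iterating and applying Lemma 2 gives

$$
\sup_n\Pr(\lambda_n\ge l)\le\operatorname{poly}(l)\,2^{-\bar\gamma\epsilon l}.\tag{11}
$$

*Errors.* Let $n-e_n$ be the number of initial blocks in which both members of the anchor held at time $n$ are correct. If $e_n\ge2l$ and $\lambda_n<l$, that anchor has depth $\sigma\in(n-l,n]$ and an error in its first $\sigma-l$ blocks. By Lemma 1(i) and (11),

$$
\Pr(e_n\ge2l)\le\Pr(\lambda_n\ge l)+Kl2^{-l}\le K2^{-cl}.\tag{12}
$$

An error at a delay of $d$ symbols requires $e_n>d/k-1$ at the last completed block. This proves the bound on $P_e(d)$.

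*Look-ups.* The search at time $n$ makes $L_n\le K2^{(1+\delta)\epsilon\ell_n}$ look-ups. Since $(1+\delta)^2\gamma<\bar\gamma$, (11) gives

$$
\sup_n\mathbb E\big[L_n^{(1+\delta)\gamma}\big]<\infty.
$$

Let symbol $i$ lie in block $b$. Let $G_n$ be the event that the search at time $n$ looks up a node in an $i$th incorrect subtree. This requires $n\ge b$. It also requires either that the base ends before block $b$ or that the base is wrong in block $b$. Thus $G_n$ implies $\max(2\ell_n,e_{n-1})\ge n-b$, and (11) and (12) give $\Pr(G_n)\le K2^{-c(n-b)}$. By Hölder's inequality,

$$
\mathbb E[L_n^\gamma1_{G_n}]\le K2^{-c(n-b)}.
$$

Now $N_i\le\sum_{n\ge b}L_n1_{G_n}$. Use subadditivity of $z\mapsto z^\gamma$ if $\gamma\le1$, and Minkowski's inequality if $\gamma>1$. In either case $\sup_i\mathbb E[N_i^\gamma]<\infty$, which proves Theorem 1.

*Operations.* Without Rule 3, the list holds at most $K(2\ell_n+1)^22^{(1+\delta)\epsilon\ell_n}$ pairs. Each is described by its blocks after the base. Inserting it into a search tree and testing whether it is light take $\operatorname{poly}(\ell_n)$ operations.

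The anchor test needs just one further number, the largest suffix sum of $\zeta$ at the base. We store that number for every prefix of the estimate. Updating the estimate changes only entries after the base. Therefore the search costs at most $\operatorname{poly}(\ell_n)2^{(1+\delta)\epsilon\ell_n}$ operations. By (11), its $\gamma$th moment is bounded, which proves Theorem 3. ∎

### E. Random variable of computation – converse

Depths are now counted in symbols. Suppose that a reliable decoder has $\sup_i\mathbb E[N_i^\gamma]<\infty$. By symmetry, it suffices to rule out $\gamma>\Gamma_2$ and $\gamma>\gamma_{1|2}$. We begin with $\gamma>\Gamma_2$.

**Step 1: choosing the burst.** Let $\mathcal K$ consist of the vectors $(z_1,z_2,z_{12},\chi)$ for which some $\mu,\nu\ge0$ and some $P$ satisfy

$$
z_1\le\mu\Delta_1(P),\qquad z_2\le\mu\Delta_2(P)+\nu,\qquad z_{12}\le\mu\Delta_{12}(P),\qquad \chi\ge\mu D(P)+\gamma_2\nu.
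$$

Concavity of entropy and convexity of divergence make $\mathcal K$ a convex cone. Fix $\gamma'\in(\Gamma_2,\gamma)$. We claim that $(1,1,1,\gamma')$ lies in its closure.

Otherwise, separation gives $(\alpha,\beta)$ such that $\alpha\cdot z\le\beta\chi$ on $\mathcal K$ and $\alpha_1+\alpha_2+\alpha_{12}>\beta\gamma'$. Since $z$ may be decreased and $\chi$ increased within $\mathcal K$, all the coefficients are nonnegative. Since $\chi\ge0$ on $\mathcal K$, we may increase $\beta$ slightly and then normalize it to 1. Taking $(\mu,\nu)=(1,0)$ gives $\Lambda(\alpha)\le0$, and taking $(\mu,\nu)=(0,1)$ gives $\alpha_2\le\gamma_2$. This contradicts $\gamma'>\Gamma_2$ and proves the claim.

Rescale a nearby point of $\mathcal K$, and approximate the infimum defining $\gamma_2$. We obtain $\mu,\nu\ge0$ and laws $P,P'$ with $\Delta_2(P')>0$ such that

$$
\mu\Delta_1(P)\ge1,\qquad \mu\Delta_{12}(P)\ge1,\qquad \mu\Delta_2(P)+\nu\ge1,\tag{13}
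$$

and

$$
\chi:=\mu D(P)+\nu D(P')/\Delta_2(P')<\gamma.
$$

Choose $\eta>0$ with $\chi+\eta<(1-3\eta)\gamma$. For a large parameter $m$, put

$$
s=\lceil\mu m\rceil,\qquad t=s+\lceil\nu m/\Delta_2(P')\rceil,\qquad L=\lfloor2^{(1-3\eta)m}\rfloor.
$$

Under the measure $\tilde P$, let the source pairs be independent, with law $P$ up to time $s$, law $P'$ from $s+1$ to $t$, and law $Q$ afterward. The trees and the decoder are unchanged. Define

$$
\Phi(i,j)=-\log\tilde P(U_1^i,V_1^j)-iR_1-jR_2.
$$

Consider the two sides $\{(s,j):0\le j\le t\}$ and $\{(i,t):0\le i\le s\}$. Along them, the mean of $\Phi$ is linear between the consecutive points $(s,0)$, $(s,s)$, $(s,t)$ and $(0,t)$. Its values at these points are

$$
s\Delta_1(P),\qquad s\Delta_{12}(P),\qquad s\Delta_{12}(P)+(t-s)\Delta_2(P'),\qquad s\Delta_2(P)+(t-s)\Delta_2(P').
$$

By (13), each is at least $m-O(1)$. Each $\Phi(i,j)$ is a sum of $O(m)$ independent bounded terms. Hoeffding's inequality and a union bound show that, with $\tilde P$-probability tending to 1,

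$$
\Phi\ge(1-\eta)m\quad\text{everywhere on both sides.}\tag{14}
$$

**Step 2: neither sequence can be guessed.** Let $B$ consist of the codewords of $U_1^s$ and $V_1^t$. Its length is $b=\lfloor sR_1\rfloor+\lfloor tR_2\rfloor$. Let $\mathcal A_1$ and $\mathcal A_2$ be lists of at most $L$ strings each, determined by $B$, the trees and independent randomness. We show that, uniformly over such lists,

$$
\tilde P(U_1^s\in\mathcal A_1\ \text{or}\ V_1^t\in\mathcal A_2)\to0\qquad(m\to\infty).\tag{15}
$$

For given trees, let $w(u,\mathbf b)$ be the $\tilde P$-probability that $U_1^s=u$ and $B=\mathbf b$. Fix a source realization $(u,v_1^t)$. A string with exactly $j$ initial symbols in common with $v_1^t$ has the same codeword with probability $2^{\lfloor jR_2\rfloor-\lfloor tR_2\rfloor}$. Jointly with $u$, these strings have total probability at most $\tilde P(u,v_1^j)$. Averaging over the trees therefore gives

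$$
\mathbb E\big[2^bw(u,B)\mid u,v_1^t\big]\le\sum_{j=0}^t2^{-\Phi(s,j)}.
$$

By (14) and Markov's inequality, $w(U_1^s,B)\le2^{-b-(1-2\eta)m}$ with probability tending to 1.

For fixed trees and fixed independent randomness, at most $L2^b$ combinations $(u,\mathbf b)$ have $u\in\mathcal A_1(\mathbf b)$. Those that satisfy this bound on $w$ have total probability at most $L2^{-(1-2\eta)m}\le2^{-\eta m}$. This disposes of $\mathcal A_1$. Exchanging the trees and using $\Phi(i,t)$ for $0\le i\le s$ disposes of $\mathcal A_2$, and proves (15).

**Step 3: a decoder yields such lists.** Call a look-up a *hit* if it names a node beginning with $U_1^s$ in tree 1, or one beginning with $V_1^t$ in tree 2. The number of distinct look-ups that are not hits is at most

$$
J=s+t+\sum_{i\le t}N_i.
$$

Run a second copy of the decoder with the same randomness and the same received bits. Answer its look-ups from modified trees, in which all labels below $U_1^s$ and below $V_1^t$ have been drawn afresh. The two runs make the same look-ups up to and including the first hit.

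The modified trees have the original distribution and are independent of the source. They give $U_1^s$ and $V_1^t$ the same codewords $B$. The received bits after $B$ are fair coins, independent of the source and of the modified trees. The second run is therefore determined by the kind of data allowed in Step 2.

Stop that run at time $t+d$. Form $\mathcal A_1$ and $\mathcal A_2$ from the prefixes of lengths $s$ and $t$, respectively, of its first $L-1$ distinct look-ups and of its estimate, if it produces one.

Suppose $J\le L-2$ and the real decoder's estimate of the first $t$ pairs is correct at time $t+d$. If a hit has occurred, the first hit is among the first $L-1$ distinct look-ups. If none has occurred, the two estimates agree. In either case the event in (15) holds.

For fixed $m$, the measure $\tilde P$ has a bounded density with respect to the true measure. Reliability therefore makes the $\tilde P$-probability of a wrong estimate vanish as $d\to\infty$. Since (15) is uniform over the lists, we conclude that

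$$
\tilde P(J>L-2)\to1\qquad(m\to\infty).
$$

**Step 4: change of measure.** By the law of large numbers, the log-likelihood ratio of $\tilde P$ to the true measure is at most $(\chi+\eta)m$ with $\tilde P$-probability tending to 1. For large $m$, therefore,

$$
\Pr(J>L-2)\ge\tfrac12\,2^{-(\chi+\eta)m}.
$$

On the other hand, $t=O(m)$, so the assumed moment bound gives $\mathbb EJ^\gamma\le\operatorname{poly}(m)$. By Markov's inequality,

$$
\Pr(J>L-2)\le\operatorname{poly}(m)\,2^{-(1-3\eta)\gamma m}.
$$

These two bounds contradict the choice of $\eta$.

**The case $\gamma>\gamma_{1|2}$.** Give the decoder all of $V$ and all of tree 2. Choose $P$ with $\Delta_{1|2}(P)>0$ and $\chi=D(P)/\Delta_{1|2}(P)<\gamma$. Put $s=t=\lceil m/\Delta_{1|2}(P)\rceil$, and define $\eta$, $L$ and $\tilde P$ as before.

With $\tilde P$-probability tending to 1, we have $\tilde P(U_1^s|V)\le2^{-sR_1-(1-\eta)m}$. The codeword of $U_1^s$ takes at most $2^{sR_1}$ values. Hence a list of $L$ strings determined by that codeword, $V$, the trees and independent randomness contains $U_1^s$ with probability at most $o(1)+L2^{-(1-\eta)m}=o(1)$. This replaces (15). Steps 3 and 4, with hits, redrawn labels and look-ups confined to tree 1, give the same contradiction. This proves Theorem 2. ∎
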